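# On the Horizon of Forwards Prediction Error

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Generalized profiling (Ramsay, Hooker, Campbell, and Cao, 2007) estimates the parameters θ of a differential equation through a smooth whose departures from the equation are penalized with weight λ. Forwards Prediction Error (FPE) chooses λ by restarting the equation from the smooth and scoring its predictions over a horizon h (Ellner, 2007). Hooker and Ellner (2010) argue that a fixed horizon gives consistent estimates of θ, while short horizons can fail in nonparametric regression. We ask how short the horizon can be in the differential equation problem, and what a short horizon estimates when the equation is wrong.

We work with smooth nonlinear systems whose components are all observed at n equally spaced times with Gaussian errors. The smooth is not restricted to a basis, and λ is searched over $[n^\kappa,\infty)$ for any fixed $\kappa\in(0,1/3)$. Our answers rest on one expansion: when $\lambda/n\to0$, profiling is to leading order gradient matching *at the two ends of the record only*. Suppose the model is correct and the slopes at these two times identify θ. We show that FPE with $h\to0$ is then consistent if and only if $nh^3\to\infty$. In that case its error has exact order $(nh^3)^{-1/2}$, and we find the limit law.

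We then turn to misspecified equations that are affine in θ and cannot match both end slopes, with the same horizons and a sufficiently large parameter space. Outside a degenerate case, a single parameter converges to the value that best matches gradients over the whole record. With two or more parameters, FPE selects λ of order $n^{1/3}$ and the estimate has a *random* limit, whose law is the same for all of these horizons.

The closest theory concerns larger penalties. Qi and Zhao (2010), who treat initial values as additional parameters, prove consistency when $\lambda/n\to\infty$ in our normalization, and efficiency under faster growth. Brunel and Clairon (2015) obtain root-n rates for a related estimator in linear systems, with λ in effect proportional to n. We know of no earlier limit theory for profiling with $\lambda=o(n)$, nor of a limit law for its FPE-tuned version. Boundary effects themselves are familiar for smoothing splines (Rice and Rosenblatt, 1983). Brunel (2008) showed that they slow down gradient matching through errors in the fitted end values. Here the errors are those of fitted slopes, and the ends supply the entire leading term of the criterion.

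## 2 Generalized Profiling and Small Smoothing Parameters

The data are

$$y_i=x^*(t_i)+\epsilon_i,\qquad t_i=(i-\tfrac12)/n,\qquad i=1,\dots,n,$$

with $x^*\in C^3([0,1],\mathbb R^d)$ and independent $N(0,\sigma^2I_d)$ errors, $\sigma>0$. The model is $\dot x=f(x;t,\theta)$, with θ in a compact convex set $\Theta\subset\mathbb R^p$. We assume that f and its partial derivatives up to third order are continuous and bounded. Polynomial vector fields are therefore to be cut off away from the trajectory. For now, $x^*$ need not solve the model. Profiling computes

$$\hat x_{\lambda,\theta}=\operatorname*{argmin}_{x\in H^1}\ \sum|y_i-x(t_i)|^2+\lambda\int_0^1|\dot x-f(x;t,\theta)|^2dt$$

and then chooses $\hat\theta(\lambda)$ to minimize

$$RSS(\lambda,\theta)=\frac1n\sum|y_i-\hat x_{\lambda,\theta}(t_i)|^2.$$

Ties in the inner problem are resolved in favour of smaller RSS, and other ties in any measurable way.

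It is convenient to use the bandwidth $b=\sqrt{\lambda/n}$. We write $\hat\theta_b=\hat\theta(nb^2)$, $\nu=n^{-1/2}$ and $s=(nb)^{-1/2}$. The discrepancy in slope is described by

$$g_\theta(t)=f(x^*(t);t,\theta)-\dot x^*(t),\qquad G(\theta)=\big(g_\theta(0),g_\theta(1)\big)\in\mathbb R^{2d},\qquad M=M(\theta)=\|g_\theta\|_{C^2}.$$

Unmarked norms and inner products of functions are those of $L^2[0,1]$. We also use

$$\langle u,\phi\rangle_n=\frac1n\sum u(t_i)\cdot\phi(t_i),\qquad \langle u,\phi\rangle_b=\langle u,\phi\rangle_n+b^2\langle\dot u,\dot\phi\rangle,$$

and their norms. The linear smoothing spline $Su$ of a data vector u is defined by $\langle Su,\phi\rangle_b=\langle u,\phi\rangle_n$ for all $\phi\in H^1$. For $\tau\in\{0,1\}$, the scalar function $k_\tau$ is defined by $\langle k_\tau,\phi\rangle_b=\phi(\tau)$.

The scalar model $\dot x=\theta$ shows why the ends matter. Its residuals are $(I-S)(y-\theta t)$, so $\hat\theta_b$ is the coefficient in a regression of $(I-S)y$ on $(I-S)t$, as in Speckman (1988). But $(I-S)t=b^2(k_1-k_0)$, which decays exponentially, on the scale b, away from 0 and 1. To state the general result, put

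$$\xi=S\epsilon,\qquad \eta=S(\epsilon-\xi),\qquad \zeta_b=\frac2b\big(-\eta(0),\eta(1)\big).$$

Below, $O_p$ and $o_p$ terms are uniform in θ and in the stated range of b. The positive constants c and C may change from line to line.

**Theorem 2.1.** *There is $b_0>0$ such that, for every $\alpha>0$ and for $n^{-1/2}\le b\le b_0$,*

$$RSS(\lambda,\theta)=C_b+\frac{b^3}{2}|G(\theta)-\zeta_b|^2+O_p(b^{1/2-\alpha})\Big(b^3M(\theta)^2+\frac1n\Big),\tag{1}$$

*where $C_b$ does not depend on θ. If $\beta\to0$ and $n\beta\to\infty$, then $W_n(r)=\sqrt{n\beta^3}\,\zeta_{r\beta}$ converges weakly, uniformly on compact subsets of $(0,\infty)$, to the centred Gaussian process W with*

$$\operatorname{Cov}\big(W(r),W(r')\big)=\frac{2\sigma^2}{(r+r')^3}I_{2d}.$$

Thus f is fitted to two noisy slopes. The process W has smooth paths, since it is the integral of $\sigma t\exp(-rt)$ against white noise on $(0,\infty)$.

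We first collect some properties of S. The spline $Su$ is linear between design points and constant beyond them. Its values at the design points are given by the matrix $S=(I+n^2b^2L)^{-1}$, where L is the Laplacian of the path graph. This matrix is symmetric, with nonnegative entries and unit row sums. Its eigenvectors are the sampled functions $\phi_0=1$ and $\phi_j=\sqrt2\cos(\pi jt)$, $j<n$, with eigenvalues

$$(1+b^2\omega_j^2)^{-1},\qquad \omega_j=2n\sin(\pi j/2n)\in[2j,\pi j].$$

For $1/n\le b\le1$ we have

$$\operatorname{tr}S\le C/b,\qquad \|u\|\le C\|u\|_b,\qquad \|u\|_\infty\le Cb^{-1/2}\|u\|_b.\tag{2}$$

The last two bounds follow from $\|u\|\le\|u\|_n+\|\dot u\|/n$ and $\|u\|_\infty^2\le\|u\|^2+2\|u\|\|\dot u\|$. By duality, $\|k_\tau\|_b\le Cb^{-1/2}$.

Since $k_0(t_i)=nS_{i1}$, we have $\|k_0\|_n^2=\sum_j\phi_j(t_1)^2(1+b^2\omega_j^2)^{-2}$. The same sum with alternating signs gives $\langle k_0,k_1\rangle_n$. For $j\ge1$, replacing $\omega_j$ by $\pi j$ and $\phi_j(t_1)^2$ by 2 changes the sum by $O(n^{-2}b^{-3})$. Comparison with an integral, and the alternating series bound, give

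$$\|k_\tau\|_n^2=\frac1{2b}+O(1),\qquad\langle k_0,k_1\rangle_n=O(1)\qquad(n^{-1/2}\le b\le1).\tag{3}$$

Write $\|u\|_*$ for the supremum of $\langle u,\phi\rangle$ over $\|\phi\|_{H^1}\le1$, with $\langle u,\phi\rangle_n$ used instead when u is a data vector. Call a family of random variables $X_b$ *tame* if $E\sup_{\beta\le b\le2\beta}X_b^2\le C$ for all n and $1/n\le\beta\le1/2$. Summing over dyadic intervals shows that a tame family has $\sup_b b^\alpha|X_b|=O_p(1)$ for each $\alpha>0$.

**Lemma 2.2.** *Let T be a deterministic $n\times n$ matrix of operator norm at most one, not depending on b. Then $\|T\epsilon\|_*=O_p(\nu)$, and the following are tame:*

*(a) $s^{-1}\|ST\epsilon\|_b$, $s^{-1}\|\xi\|_{L^4}$, $s^{-1}\|\eta\|_{L^4}$ and $s^{-1}|\eta(\tau)|$;*

*(b) $\nu^{-1}\|\eta\|_*$, $\nu^{-1}\|T\xi\|_*$ and, for coordinates $k\ne l$, $b(s\nu)^{-1}\|\eta_k\dot\xi_l\|_*$;*

*(c) $s^{-2}b^{-1/2}|Y-EY|$, where Y is $\langle T\epsilon,\xi\rangle_n$ or $\|T\xi\|_n^2$.*

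*Proof.* Regard $\|u\|_b$ as a norm of the pair $(u,b\dot u)$. Each quantity is then the norm of some $V(b)$ that is smooth in b, and it suffices to bound the second moments of V and $b\,\partial_bV$ at each b. As $b\,\partial_bS=-2S(I-S)$, differentiation only produces expressions of the same kind with higher powers of S.

Let $u=S^kT\epsilon$ with $k\ge1$. The eigenvectors are uniformly bounded, so $E|u(t)|^2$ and $E\|u\|_b^2$ are at most $Cn^{-1}\operatorname{tr}S\le Cs^2$. Together with normality this gives (a).

For (b) and the first assertion, use

$$\|u\|_*^2=\sum_{j\ge0}\frac{|\langle u,\phi_j\rangle|^2}{1+\pi^2j^2},\qquad E|\langle u,\phi\rangle|^2\le C\nu^2\|\phi\|^2,$$

and their discrete versions. For the product, condition on $\xi_l$, which is independent of $\eta_k$, and take $\phi=\dot\xi_l\phi_j$.

The Gaussian quadratic forms in (c) have standard deviation at most $Cn^{-1}(\operatorname{tr}S^2)^{1/2}\le Cs^2\sqrt b$. □

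From now on, $X=X_b$ is one plus the sum of these quantities, over the finitely many T that we use.

*Proof of Theorem 2.1.* Put $e=\hat x_{\lambda,\theta}-x^*$, $v=e-\xi$ and $\mu=b^{3/2}M$. Let

$$g(t,e)=f(x^*(t)+e;t,\theta)-\dot x^*(t),\qquad A=\partial_eg,\qquad z=\dot e-g,$$

all evaluated along $e(t)$. The first order condition for the inner problem is

$$\langle\epsilon-e,\phi\rangle_n=b^2\langle z,\dot\phi-A\phi\rangle,\qquad\phi\in H^1.\tag{4}$$

Subtracting the equation for ξ and integrating $\langle g,\dot\phi\rangle$ by parts gives

$$\langle v,\phi\rangle_b=b^2[g\cdot\phi]_0^1+b^2\langle B\dot e-H,\phi\rangle,\qquad B=A^T-A,\quad H=\partial_tg+A^Tg.\tag{5}$$

Let $B_\theta$ and $H_\theta$ be the values of B and H at $e=0$. Then

$$|g-g_\theta|+|B-B_\theta|+|H-H_\theta|\le C|e|,\qquad\|B_\theta\|_{C^1}\le C,\qquad\|H_\theta\|_{C^1}\le CM.$$

Define the boundary layer $\ell=b^2\{g_\theta(1)k_1-g_\theta(0)k_0\}$ and set $w=v-\ell$. By (2) and (5), $\|w\|_b\le C(b\|e\|_b+b^2M)$. Also $\|e\|_b\le sX+C\mu+\|w\|_b$. For small enough $b_0$ and all $1/n\le b\le b_0$, it follows that

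$$e=\xi+\ell+w,\qquad\|\ell\|_b\le C\mu,\qquad\|w\|_b\le C\sqrt b\,(\mu+\nu X).\tag{6}$$

Now take $b\ge n^{-1/2}$, so that $s\le\sqrt b$, and write

$$RSS=\|\epsilon-\xi\|_n^2-2\langle v,\eta\rangle_b+\|v\|_n^2.$$

By (3) and (6), the last term is $b^3|G|^2/2+O(\sqrt bX^2(\mu^2+\nu^2))$. For the middle term, use (5) with $\phi=\eta$. Its leading part is $b^2[g_\theta\cdot\eta]_0^1=b^3G\cdot\zeta_b/2$. The remaining parts satisfy

$$\begin{aligned}
b^2\big|[(g-g_\theta)\cdot\eta]_0^1\big|+b^2|\langle H-H_\theta,\eta\rangle|&\le Cb^{3/2}\|e\|_b\,sX\le C\sqrt b\,\nu X(\mu+\nu X),\\
b^2|\langle H_\theta,\eta\rangle|&\le Cb^2M\|\eta\|_*\le C\sqrt b\,\mu\nu X,\\
b^2|\langle B\dot v,\eta\rangle|&\le Cb\|v\|_b\,sX\le C\sqrt b\,\nu X(\mu+\nu X),\\
b^2|\langle B_\theta\dot\xi,\eta\rangle|&\le Cb^2\sum_{k\ne l}\|\eta_k\dot\xi_l\|_*\le C\sqrt b\,\nu^2X,\\
b^2|\langle(B-B_\theta)\dot\xi,\eta\rangle|&\le Cb^2\|e\|_{L^4}\|\dot\xi\|\|\eta\|_{L^4}\le C\sqrt b\,\nu^2X^3.
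\end{aligned}$$

The fourth line uses the fact that $B_\theta$ has zero diagonal. The fifth uses $\|e\|_{L^4}\le sX+Cb^{-1/2}\|v\|_b\le C\sqrt bX$. The total error is at most $C\sqrt bX^3(\mu^2+\nu^2)$, and completing the square proves (1).

For the second assertion, let $\psi(\omega)=\omega^2/(1+\omega^2)^2$, so that $S(I-S)$ has eigenvalues $\psi(b\omega_j)$. Each coordinate of $W_n$ has covariance

$$\frac{4\sigma^2\beta}{rr'}\sum_j\phi_j(t_1)^2\psi(r\beta\omega_j)\psi(r'\beta\omega_j)\ \to\ \frac{8\sigma^2}{\pi rr'}\int_0^\infty\psi(r\omega)\psi(r'\omega)\,d\omega=\frac{2\sigma^2}{(r+r')^3}.$$

The integral follows from Parseval's identity, since $\psi(r\omega)$ is the cosine transform of $(2r)^{-1}(1-t/r)\exp(-t/r)$. The covariance between the two ends has an extra factor $(-1)^j$ in the sum, and is $O(\beta)$. Finally, as in Lemma 2.2, $W_n$ and its first two derivatives have bounded variance on compact sets. This gives tightness. □

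## 3 FPE and Short Horizons

Let $h=m/n$ for an integer $m\ge1$, and let $N=n-m$. Denote by $x_j(\cdot)$ the solution of the model with parameter $\hat\theta(\lambda)$ that passes through $\hat x_{\lambda,\hat\theta(\lambda)}(t_j)$ at time $t_j$. Starting from every observation that has a complete window ahead of it, criterion (4) of Hooker and Ellner (2010) is proportional to

$$FPE(\lambda,h)=\frac1n\sum_{j=1}^N\frac1{m+1}\sum_{k=0}^m|y_{j+k}-x_j(t_{j+k})|^2.$$

Fix $\kappa\in(0,1/3)$. We let $\lambda_{FPE}$ minimize this, to within $n^{-2}$, over $\lambda\ge n^\kappa$, that is, over $b\ge b_-=n^{(\kappa-1)/2}$. The resulting estimate is $\hat\theta_{FPE}$.

In this section the model is correct and is identified at the ends:

**(A)** $x^*$ solves the model for some $\theta_0$ in the interior of Θ. This is the only zero of G, and $J=\partial_\theta G(\theta_0)$ has rank p.

This requires $p\le2d$. For the four-parameter Lotka–Volterra system with positive populations, the conditions on G hold whenever neither population has the same size at both ends. Define

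$$J^+=(J^TJ)^{-1}J^T,\qquad Z=J^+W,\qquad\Gamma=\int_0^1(\partial_\theta g_{\theta_0})^T\partial_\theta g_{\theta_0}\,dt,\qquad|u|_\Gamma^2=u^T\Gamma u.$$

By continuity, the rank condition makes Γ positive definite.

**Theorem 3.1.** *Assume (A) and let $h\to0$. Then $\hat\theta_{FPE}\to\theta_0$ in probability if and only if $nh^3\to\infty$. In that case*

$$\Big(\frac{\lambda_{FPE}}{nh^2},\ \sqrt{nh^3}\,(\hat\theta_{FPE}-\theta_0)\Big)\ \Rightarrow\ \big(R^2,Z(R)\big),$$

*where R is the almost surely unique minimizer over $r>0$ of*

$$Q(r)=q(r)+\tfrac13|Z(r)|_\Gamma^2,\qquad q(r)=d\sigma^2\Big\{\frac1{4r}-1+\exp(-1/r)\Big\}.$$

*Moreover, $Z(R)\ne0$ almost surely.*

The term q measures the error in the starting values, less a reward for their dependence on the data being predicted. Alone, it would select $b=h/\log4$. The second term is the error in $\hat\theta_b$ carried across the horizon, which has the same order.

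The proof uses two lemmas that will also serve in Section 4. Let $\Delta(b)$ be FPE minus the value it would take if every $x_j$ were $x^*$. A subscript N denotes $\langle\cdot,\cdot\rangle_n$ with the sum stopped at N. Let $\bar\epsilon_j$ be the mean of $\epsilon_j,\dots,\epsilon_{j+m}$ for $j\le N$, and zero for $j>N$. Then $\bar\epsilon=T\epsilon$ with $\|T\|\le1$, and $\|\bar\epsilon\|_n=O_p((nh)^{-1/2})$. The quantities e, $g_\theta$ and M are now evaluated at $\theta=\hat\theta_b$, and we put $\mathcal E=\|e\|_N+hM$.

**Lemma 3.2.** *Let $h\to0$, and suppose that $M\le C|G|$ on Θ. Then $\|g_\theta\|\ge cM$. With $c_m=1/3+1/(6m)$, we have for all $b>0$*

$$\Delta=\|e\|_N^2+h\langle e,g_\theta\rangle_N+c_mh^2\|g_\theta\|^2-2\langle\bar\epsilon,e\rangle_n+O(h\mathcal E^2)+O_p(\nu)\mathcal E.\tag{7}$$

*For large n, the first three terms sum to at least $c\mathcal E^2$. If $h\le\beta\to0$, then for large n and all $b\ge\beta^{1/5}$,*

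$$M+\|e\|_{H^1}\le C\beta^{-2/5}\big(\|e\|_N+\|\epsilon\|_*\big).\tag{8}$$

*Proof.* At one end $|g_\theta|\ge cM$, while $|\dot g_\theta|\le M$ everywhere. A tent function φ of fixed width near that end, pointing in the direction of the end value, therefore satisfies

$$\phi(0)=\phi(1)=0,\qquad\|\phi\|_{H^1}\le C,\qquad\langle g_\theta,\phi\rangle\ge cM.$$

In particular $\|g_\theta\|\ge cM$. Since $\|g_\theta\|_N^2=\|g_\theta\|^2+O(hM^2)$ and $c_m\ge1/3$, the lower bound $c\mathcal E^2$ follows.

By Gronwall's inequality, for $0\le u\le h$,

$$(x_j-x^*)(t_j+u)=e(t_j)+ug_\theta(t_j)+D_j(u),\qquad D_j(0)=0,\quad|\dot D_j|\le C(|e(t_j)|+hM).$$

Averaging the squares gives the first three terms of (7), with error $O(h\mathcal E^2)$.

There are three cross terms with the noise. The one involving $e(t_j)$ is $-2\langle\bar\epsilon,e\rangle_n$. The one involving $ug_\theta(t_j)$ is $-2h\langle T'\epsilon,g_\theta\rangle_n$ with $\|T'\|\le1$, and so is $O_p(\nu)hM$. For the one involving $D_j$, sum by parts in k. Window j contributes at most $Ch(|e(t_j)|+hM)V_j$, where

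$$V_j=\frac1{m+1}\max_l\Big|\sum_{k=l}^m\epsilon_{j+k}\Big|.$$

Doob's inequality gives $EV_j^2\le C/m$. By Cauchy–Schwarz the average over j is $O_p(\sqrt h\,\nu)\mathcal E$, which proves (7).

For (8), insert in (4) the solution of $\dot\phi-A\phi=z$, $\phi(0)=0$. It has $\|\phi\|_{H^1}\le C\|z\|$, so

$$\|z\|\le Cb^{-2}(\|e\|_n+\|\epsilon\|_*).$$

Testing $\dot e=z+g_\theta+O(|e|)$ against the tent function gives $M\le C(\|z\|+\|e\|)$, and hence the same bound for $\|\dot e\|$. Finally, $\|e\|$ and $\|e\|_n$ are both at most $\|e\|_N+C\sqrt h\|e\|_{H^1}$. The last term can be absorbed because $\sqrt h\,\beta^{-2/5}\to0$. □

The second lemma is a variant of the uniqueness result for Gaussian maxima in Kim and Pollard (1990).

**Lemma 3.3.** *Fix a continuous function $q_0$ and a point $z_0\in\mathbb R^p$. Almost surely, if $q_0(r)+|Z(r)-z_0|_\Gamma^2$ has two distinct minimizers on $(0,\infty)$, then $Z=z_0$ at both.*

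*Proof.* Fix an integer K, a rational $\rho>0$ and a coordinate i, and put $Y=Z_i(\rho)$. Gaussian regression gives

$$Z(r)=Z^\perp(r)+cY(r+\rho)^{-3}u_i,$$

where $u_i$ is the ith column of $(J^TJ)^{-1}$ and $Z^\perp$ is independent of Y. The minimum over $[1/K,K]$ is locally Lipschitz in Y, so it is almost surely differentiable at the realized value. Its derivative then equals $2c(r+\rho)^{-3}u_i^T\Gamma(Z(r)-z_0)$ for every minimizer r. Two minimizers must therefore satisfy

$$(r+\rho)^{-3}(Z(r)-z_0)=(r'+\rho)^{-3}(Z(r')-z_0)$$

for all rational $\rho>0$. If $r\ne r'$, both sides vanish. □

*Proof of Theorem 3.1.* By (A) and compactness, M, $|G(\theta)|$ and $|\theta-\theta_0|$ are comparable, so Lemma 3.2 applies. Take $\beta=\max(h,b_-)$. Here and below, inequalities between random quantities hold with probability tending to one.

For $b\ge\beta^{1/5}$, combine (7) and (8) with $|\langle\bar\epsilon,e\rangle_n|\le\|\bar\epsilon\|_*\|e\|_{H^1}$ to obtain

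$$\Delta\ge c\mathcal E^2-O_p(\nu\beta^{-2/5})(\mathcal E+\nu)\ge-o_p\big(1/(n\beta)\big).$$

For $b_-\le b\le\beta^{1/5}$, comparing $\hat\theta_b$ with $\theta_0$ in (1) gives

$$b^3M^2\le Cb^3|\zeta_b|^2+o_p(1/n).\tag{9}$$

Since $b^{3/2}|\zeta_b|\le C\nu X$, (6) shows that $\|v\|_b=o_p(s)$. Lemma 2.2 then gives

$$\langle\bar\epsilon,v\rangle_n=\langle S\bar\epsilon,v\rangle_b=o_p(s^2),\qquad\langle\xi,g_\theta\rangle_N=o_p(s)M.$$

It also shows that $\|\xi\|_N^2$ and $\langle\bar\epsilon,\xi\rangle_n$ are within $o_p(s^2)$ of their means. The first mean is

$$d\sigma^2n^{-1}\{\operatorname{tr}S^2+O(h/b)\}=d\sigma^2s^2\{1/4+o(1)\}.$$

For the second, solving the difference equation for S by reflection gives

$$S_{ij}=\sum_{l\in\mathbb Z}\big(a_{i-j+2nl}+a_{i+j-1+2nl}\big),\qquad a_k=\frac{1-\rho}{1+\rho}\rho^{|k|},$$

where $\rho\in(0,1)$ solves $n^2b^2(1-\rho)^2=\rho$. Uniformly in $0\le k\le m$, we have $\sum_{j\le N}S_{j,j+k}=Na_k+O(1)$ and $2nba_k=\exp(-k/(nb))+o(1)$. The second mean is thus $d\sigma^2s^2\{\chi(h/b)/2+o(1)\}$, where $\chi(u)=(1-\exp(-u))/u$. On this range of b, (7) becomes

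$$\Delta(b)=\frac{d\sigma^2}{nb}\Big\{\frac14-\chi(h/b)+o_p(1)\Big\}+\{c_m+o_p(1)\}h^2\|g_{\hat\theta_b}\|^2.\tag{10}$$

Combining the two ranges, for each fixed K,

$$\Delta>0\quad\text{for }b_-\le b\le h/8,\qquad n\beta\Delta\ge-d\sigma^2/K-o_p(1)\quad\text{for }b\ge K\beta.\tag{11}$$

Suppose first that $nh^3\to\infty$, so that eventually $\beta=h$. Let $b=rh$ with r in a compact set. By (9), $\hat\theta_b-\theta_0=O_p((nh^3)^{-1/2})$. Linearizing G in (1) and comparing $\hat\theta_b$ with $\theta_0+J^+\zeta_b$ gives

$$\sqrt{nh^3}\,(\hat\theta_{rh}-\theta_0)=J^+W_n(r)+o_p(1).\tag{12}$$

By (10), this process and $nh\Delta(rh)$ converge jointly to $(Z,Q)$.

As $r\to\infty$, $rQ(r)\to-3d\sigma^2/4$ in probability, so $\inf Q<0$ almost surely. The infimum is attained, because $Q>0$ on $(0,1/4]$ and $Q\ge q\to0$ at infinity. If $Z(r)=0$ at a minimizer, then $q'(r)=Q'(r)=0$, which forces $r=1/\log4$. Almost surely Z does not vanish at this fixed point. Hence Z vanishes at no minimizer, and Lemma 3.3 gives uniqueness. By (11) and $\inf Q<0$, the selected value of $b/h$ is tight in $(0,\infty)$. The stated limit follows from continuity of the argmin at a unique minimum.

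Otherwise, pass to a subsequence on which $nh^3$, and hence $\gamma_n=n\beta^3$, is bounded. For a small fixed $u\in\mathbb R^p\setminus\{0\}$, let $\Omega_n$ be the event

$$\sup_{1/8\le r\le5}\big|W_n(r)-(1+r)^{-3}Ju\big|<|Ju|/432.$$

The function $(1+r)^{-3}Ju$ belongs to the reproducing kernel Hilbert space of W, and hence to its support. Therefore $\liminf P(\Omega_n)>0$.

We have $1/4-\chi(h/\beta)\le1/4-\chi(1)<-1/3$. If u is small enough, (9) and (10) give $n\beta\Delta(\beta)\le-d\sigma^2/4$ on $\Omega_n$. By (11), FPE then selects $b=r\beta$ with $1/8\le r\le5$. For these b, (1) with $\alpha<\kappa$ shows that $\hat\theta_b$ minimizes

$$F(\theta)=\sqrt{\gamma_n}\,|G(\theta)|^2-2G(\theta)\cdot W_n(r)$$

to within $O_p(\beta^{1/2-\alpha}\gamma_n^{-1/2})=O_p(n^{(\alpha-\kappa)/2})=o_p(1)$.

On $\Omega_n$, $W_n$ is bounded and $Ju\cdot W_n(r)\ge|Ju|^2/432$. Thus $F(\theta_0+\delta u)\le-c$ for a small fixed $\delta>0$. Since $F(\theta)\ge-C|\theta-\theta_0|$, we conclude that $|\hat\theta_{FPE}-\theta_0|\ge c$ with probability bounded away from zero. □

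The argument has two further consequences.

1. For deterministic λ with $n^\kappa\le\lambda=o(n)$, take $\beta=b$ in the derivation of (12) and in the analysis of F. Under (A), profiling is consistent if and only if $\lambda/n^{1/3}\to\infty$, and then

   $$(\lambda^3/n)^{1/4}\big(\hat\theta(\lambda)-\theta_0\big)\Rightarrow N\big(0,\tfrac14\sigma^2(J^TJ)^{-1}\big).$$

   With an unnormalized sum of squares, $\lambda\to\infty$ alone does not give consistency.

2. When $nh^3\to\infty$, the limit law also holds if FPE searches all $\lambda>0$. For $1/n\le b\le b_-$, (6) and Lemma 2.2(c) give $\|e\|_N\ge cs$. For $b<1/n$, note that RSS is nondecreasing in b for each θ, and that $\|I-S\|\le4/5$ at $b=1/n$. With (6), this gives $\|\epsilon-e\|_n\le\frac45\|\epsilon\|_n+o_p(1)$, so that $\|e\|_N\ge c$. In both cases $\|\bar\epsilon\|_n=o_p(\|e\|_N)$, and (7) gives $\Delta>0$. These values of b are therefore not selected.

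## 4 FPE and Robustness in Misspecified Models

A finite λ is intended to protect against errors in the equation, so we now let $x^*$ lie outside the model. Suppose that f is affine in θ. Then J and Γ do not depend on θ, and Z is defined as before. There are two natural targets,

$$\theta_E=\operatorname*{argmin}_{\theta\in\mathbb R^p}|G(\theta)|,\qquad\theta_I=\operatorname*{argmin}_{\theta\in\mathbb R^p}\|g_\theta\|.$$

The first matches slopes at the ends. The second matches them in integrated square, and is the target of gradient matching (Ellner, Seifu, and Smith, 2002). We assume:

**(B)** f is affine in θ, J has rank p, and G has no zero in Θ. Further, $\theta_E\ne\theta_I$, and the ellipsoid $\mathcal B=\{\theta:|\theta-\theta_I|_\Gamma\le|\theta_E-\theta_I|_\Gamma\}$ lies in the interior of Θ.

For example, take $\dot x=\theta\in\mathbb R^2$, $x^*(t)=(t^3,0)$ and a large ball Θ. Here $\theta_E=(3/2,0)$ and $\theta_I=(1,0)$.

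**Theorem 4.1.** *Assume (B), and let $h\to0$ with $nh^3\to\infty$. If $p=1$, then $\hat\theta_{FPE}\to\theta_I$ in probability. If $p\ge2$, then*

$$\big(n^{-1/3}\lambda_{FPE},\ \hat\theta_{FPE}\big)\ \Rightarrow\ \big(R_*^2,\ \theta_E+Z(R_*)\big),$$

*where $R_*\in(0,\infty)$ is the almost surely unique minimizer of $|\theta_E+Z(r)-\theta_I|_\Gamma$. The limit law of $\hat\theta_{FPE}$ then has no atoms.*

Profiling with a small bandwidth aims at $\theta_E$, while FPE rewards closeness to $\theta_I$. FPE therefore lowers λ until noise moves the estimate, and takes the best point on the resulting random curve. In one dimension this curve passes through $\theta_I$. In higher dimensions it misses.

*Proof.* Under (B), M and $|G|$ are bounded above and away from zero, so Lemma 3.2 applies. As $\|\bar\epsilon\|_n=o_p(h)$, (7) becomes

$$\Delta=\|e\|_N^2+h\langle e,g_\theta\rangle_N+\tfrac13h^2\|g_\theta\|^2+o_p(\|e\|_N^2+h^2).$$

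For $b\ge h^{1/5}$, (8) gives $\|e\|_N\ge ch^{2/5}$. For $h^{3/5}\le b\le h^{1/5}$, (2) and (3) give $\|\ell\|_N^2\ge cb^3-Chb^2$. On that range, $\|\xi\|_N=O_p(s)=o_p(h)$ and $\|w\|_n\le Cb^2+o_p(h)$, so $\|e\|_N\ge ch^{9/10}$. Hence $\Delta/h^2\to\infty$ uniformly over $b\ge h^{3/5}$.

For $b_-\le b\le h^{3/5}$, we have $\langle e,g_\theta\rangle_N=o_p(h)$. Indeed, ξ contributes $O(\nu X)$ and w contributes $O(b^2+\nu X)$. The layer ℓ contributes $O(b^2)$, because the values $k_\tau(t_i)$ are nonnegative with mean one. On this range, then,

$$\Delta/h^2=\tfrac13\|g_{\theta_I}\|^2+\tfrac13|\hat\theta_b-\theta_I|_\Gamma^2+\{1+o_p(1)\}\|e\|_N^2/h^2+o_p(1).$$

When $b=rn^{-1/3}$ with r in a compact set, (6) gives $\|e\|_N=O_p(n^{-1/3})=o_p(h)$. It follows that FPE selects $b\le h^{3/5}$ and that, for each fixed K,

$$|\hat\theta_{FPE}-\theta_I|_\Gamma\le\inf_{1/K\le r\le K}|\hat\theta_{rn^{-1/3}}-\theta_I|_\Gamma+o_p(1).\tag{13}$$

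Put $\tilde\theta_b=\theta_E+J^+\zeta_b$ and $U_b=(nb^3)^{-1/2}$. By (1), $\hat\theta_b$ minimizes

$$|J(\theta-\tilde\theta_b)|^2\quad\text{over }\Theta,\text{ to within }O_p(b^{1/2-\alpha})(1+U_b^2).\tag{14}$$

Let Π be projection onto Θ in the norm $|J\cdot|$. By convexity, $\hat\theta_b=\Pi\tilde\theta_b+o_p(1)$ for $n^{-1/3}/K\le b\le h^{3/5}$. Thus $\hat\theta_{rn^{-1/3}}\Rightarrow\Pi(\theta_E+Z(r))$ uniformly on compact sets.

The Gaussian process $\exp(3t/2)Z(\exp t)$ is stationary, with covariance proportional to $\cosh^{-3}(t/2)$. It is therefore ergodic, and almost surely visits any given nonempty open set at arbitrarily large positive and negative times.

If $p=1$, it follows that Z is unbounded above and below as $r\to0$. By continuity Z takes the value $\theta_I-\theta_E$, and letting $K\to\infty$ in (13) proves the claim.

Now let $p\ge2$. We need a small ball bound. Let V be either Z or $U_\beta^{-1}J^+\zeta_{r\beta}$, with $b_-/2\le\beta\le n^{-1/3}$, as a process on $1\le r\le2$. By the proof of Theorem 2.1, for large n its marginal densities and $E\sup|V'|^2$ are bounded uniformly in β. For $z_0\in\mathbb R^p$ and $0<\delta\le1$, this gives

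$$P\Big(\min_{1\le r\le2}|V(r)-z_0|\le\delta\Big)\le C\delta^{2/3}.\tag{15}$$

To see this, note that the event forces one of two others. Either $\sup|V'|>\delta^{-1/3}$, or V is within $2\delta$ of $z_0$ at a point of a grid of spacing $\delta^{4/3}$. These have probabilities at most $C\delta^{2/3}$ and $C\delta^{p-4/3}$.

By (15) and scaling, Z almost surely misses any given point. Applying (15) on dyadic intervals, with the Borel–Cantelli lemma, shows that $|Z(r)|\to\infty$ as $r\to0$. Also $Z(r)\to0$ as $r\to\infty$, since $E\sup_{r\ge K}|Z(r)|^2=O(K^{-3})$.

By ergodicity, $Z(r)$ lies in a narrow open cone about $\theta_I-\theta_E$ for arbitrarily large r. Consequently,

$$\inf_r|\theta_E+Z(r)-\theta_I|_\Gamma<|\theta_E-\theta_I|_\Gamma,\tag{16}$$

and the infimum is attained. As Z misses $\theta_I-\theta_E$, Lemma 3.3 shows that the minimizer $R_*$ is unique. Applying Π to the curve changes neither $R_*$ nor the point selected, because Π sends points outside Θ to its boundary, which does not meet $\mathcal B$.

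It remains to show that the selected value of $n^{1/3}b$ is tight in $(0,\infty)$. By tameness, $E\sup|\zeta_b|^2=O(K^{-3})$, where the supremum is over $Kn^{-1/3}\le b\le h^{3/5}$. For large K, all the corresponding $\hat\theta_b$ are close to $\theta_E$ with high probability. They are excluded by (13) and (16).

For $b_-\le b\le n^{-1/3}/K$, take $\alpha=\kappa/2$. Apply (15) with $z_0=0$ and $\delta=U_\beta^{-\alpha}$, and sum over dyadic β. Outside an event of probability $O(K^{-\alpha})$, we obtain $|J^+\zeta_b|\ge U_b^{1-\alpha}$ throughout this range.

Suppose that $\hat\theta_b\in\mathcal B$ for one of these b. For large K, a step of fixed length towards $\tilde\theta_b$ would remain in Θ and lower the criterion in (14) by at least $cU_b^{1-\alpha}$. This exceeds the error allowed there, since

$$b^{1/2-\alpha}U_b^{1+\alpha}=\lambda^{-1/2}(U_b/b)^\alpha\le n^{-\kappa/2+3\alpha/4}\to0.$$

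So $\hat\theta_b\notin\mathcal B$, and these bandwidths are also excluded by (13) and (16).

Tightness, (13) and the uniqueness of $R_*$ give the joint limit. The law of $Z(R_*)$ has no atoms because Z almost surely misses each given point. □

We close with two remarks.

1. The failure to converge extends to fixed horizons. Under (B) with $p\ge2$, for every sufficiently small fixed h, with $m=\lfloor nh\rfloor$, $\hat\theta_{FPE}$ converges in probability to no constant. Otherwise there would be horizons $h_k\to0$ with constant limits $\theta_k$, which we may assume to converge. Sample sizes $n_k$ increasing fast enough would then contradict Theorem 4.1.

2. Our results assume full observation and an exact inner minimization, and Theorem 4.1 also uses the restriction $\lambda\ge n^\kappa$. A basis whose knots are much further apart than b cannot represent the boundary layer, and may behave differently. When $p>2d$, Theorem 2.1 still holds, but its leading term does not determine θ and we make no claim about the limit.
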